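# An $O(\sqrt{\log m})$ Approximation Algorithm for Precedence Constrained Scheduling on Uniformly Related Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study non-preemptive scheduling of precedence constrained jobs on $m$ machines of different speeds, with the goal of minimizing the makespan. Chudak and Shmoys, and then Chekuri and Bender, obtained an approximation ratio of $O(\log m)$, which Li lowered to $O(\log m/\log\log m)$. We present a randomized algorithm that runs in expected polynomial time and has ratio $O(\sqrt{\log m})$ for arbitrary job sizes, speeds and precedence constraints. It rests on a new lower bound, given by a semidefinite program. We show that the worst-case ratio between the optimal makespan and this bound is $\Theta(\sqrt{\log m})$, so the rounding is optimal up to a constant factor. The approximation ratio carries over to jobs with release dates and to total weighted completion time.

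## 1 Introduction

Graham [11] showed in 1966 that precedence constrained jobs can be scheduled on identical machines within twice the optimal makespan. Much less is known when the machines are *uniformly related*, that is, when they differ in speed. An instance consists of a set $J$ of $n$ jobs with sizes $p_j>0$, a partial order $\prec$ on $J$, and $m$ machines with speeds $s_1\ge\dots\ge s_m>0$. Job $j$ occupies machine $i$ for an uninterrupted period of length $p_j/s_i$. If $u\prec v$, then $u$ has to finish before $v$ starts. We want to minimize the makespan $C_{\max}$, the time at which the last job finishes. The problem is denoted $Q|prec|C_{\max}$, and its optimal value $C^*_{\max}$.

Jaffe [15] gave an $O(\sqrt m)$ approximation. Chudak and Shmoys [7] obtained $O(\log m)$ by assigning jobs to speed classes with a linear program. Chekuri and Bender [6] reached the same ratio in $O(n^3)$ time, with a chain decomposition in place of the linear program. Li [18] improved the ratio to $O(\log m/\log\log m)$. To our knowledge this is the best published guarantee; see also the recent account in [13]. The lower bounds behind these algorithms can be a factor $\Omega(\log m/\log\log m)$ below the optimum [6, 7], so further progress needs a different bound. On the negative side, Bazzi and Norouzi-Fard [3] ruled out every constant ratio under a hypothesis on $k$-partite graphs.

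We give a randomized $O(\sqrt{\log m})$ approximation. The earlier analyses pay separately for the load of each speed class, whereas we make the classes work at the same time. Our lower bound is a semidefinite program that supplies a tentative completion time for each job and a metric on the jobs. The algorithm moves the tentative times by a random Lipschitz function of this metric, which preserves the precedence constraints and evens out the load of each class. We also give instances on which the optimum exceeds the bound by a factor $\Omega(\sqrt{\log m})$. The improvement is in the asymptotic ratio: the algorithm is slower than that of [6], and its constants are large.

We build on several earlier ideas. Maximal chain decompositions come from [6], and assigning speeds from a fractional solution from [7, 18]. The relaxation is a spreading metric in the sense of Even et al. [9]. Davies et al. [8] used a metric on jobs for scheduling with communication delays. Random delays go back to Leighton, Maggs and Rao [17], and Feige [10] bounded the congestion of a random linear layout by counting tuples. The factor $\sqrt{\log m}$ reflects the separation theorem of Arora, Rao and Vazirani [2], developed further in [1, 5]. We need a density estimate in addition to separation, and prove both directly; Gaussian maxima over neighborhoods also appear in Rothvoss's account of that theorem [20]. Our choice of scales follows measured descent [16], and our use of exponential variables follows Miller, Peng and Xu [19].

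Section 2 reduces scheduling to finding time windows of low congestion. Section 3 develops the lower bound. Section 4 contains the algorithm, its analysis and the extensions.

## 2 Preliminaries

We assume that $m$ exceeds a suitable absolute constant; smaller $m$ are treated in the proof of Theorem 3. All implied constants are absolute. We write $a_+=\max\{a,0\}$ and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$.

A semimetric $d$ is of *negative type* if its values are the squared distances between points of a Euclidean space. In that case the matrix $(e^{-d(u,v)/r})_{u,v}$ is positive semidefinite for every $r>0$ [21]. We use two standard facts about a standard Gaussian vector $g$ and a $c$-Lipschitz function $F$ (see [4]).

- *Concentration.* $\Pr[|F(g)-\mathbb EF(g)|>a]\le2e^{-a^2/(2c^2)}$, and hence $\|F(g)-\mathbb EF(g)\|_q=O(c\sqrt q)$.
- *Integration by parts.* $\mathbb E[\partial_\xi F(g)]=\mathbb E[F(g)\langle g,\xi\rangle]$ for every vector $\xi$.

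We first organize the machines. Let $S_i=s_1+\dots+s_i$, and let $m'$ be the number of machines of speed at least $s_1/m$. For $1\le b\le\log_2(m'+1)$, *block* $b$ consists of the $m_b=2^{b-1}$ machines $2^{b-1},\dots,2^b-1$. Its *nominal speed* is $\bar s_b=s_{2^b-1}$.

**Lemma 1.** *One can form $K\le\log_2(m+1)$ disjoint groups of consecutive blocks, numbered in order, and a nondecreasing map $\kappa$ from the machines onto $\{1,\dots,K\}$, with the following property. Let $c_k$ be the sum of $m_b\bar s_b$ over the blocks of group $k$, and let $\hat s_k$ be their least nominal speed. Then for all $i$ and $k$,*
$$\hat s_{\kappa(i)}\ge s_i,\qquad S_i\le24c_{\kappa(i)},\qquad c_k\le m^2\hat s_K .$$

*Proof.* Let $Z_b=\sum_{b'\le b}m_{b'}\bar s_{b'}$. Put $b_0=0$ and $b_1=1$. Let $b_{k+1}$ be the first $b$ with $Z_b\ge2Z_{b_k}$, as long as one exists. Group $k$ consists of blocks $b_{k-1}+1,\dots,b_k$, so $c_k\ge Z_{b_k}/2$.

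For $i\le m'$, let $b=\lfloor\log_2(i+1)\rfloor$ and let $\kappa(i)$ be the largest $k$ with $b_k\le b$. For this $k$ we have $\hat s_k\ge\bar s_b\ge s_i$. The $2m_{b'}$ machines following a block $b'$ have speed at most $\bar s_{b'}$. Hence $S_i\le s_1+2Z_b\le3Z_b\le6Z_{b_k}\le12c_k$. For $i>m'$, put $\kappa(i)=K=\kappa(m')$ and use $S_i\le2S_{m'}$. Finally, $c_k\le ms_1\le m^2\hat s_K$. ∎

**Definition 1.** A *timetable* of length $T'$ gives each job $j$ a group $k(j)$ and a half-open interval $W_j\subseteq[0,T']$, its *window*. We require that $|W_j|\ge p_j/\hat s_{k(j)}$, and that $W_u$ lies entirely before $W_v$ whenever $u\prec v$. The *load* of $j$ is $\mu_j=p_j/c_{k(j)}$. The *congestion* of group $k$ at time $y$ is
$$\rho_k(y)=\sum_{j:\ k(j)=k,\ y\in W_j}\frac{\mu_j}{|W_j|}.$$

The next theorem takes the place of the list scheduling analysis in [6, 7]. Only the congestion above a threshold is summed over the groups.

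**Theorem 1.** *Given $M\ge1$ and a timetable of length $T'$ in which every group has total load at most $\mu^*$, a randomized polynomial-time algorithm finds a schedule with*
$$\mathbb E\,C_{\max}\le16MT'+16\mu^*+8\sum_k\int(\rho_k(y)-M)_+\,dy .$$

*Proof.* Each job $j$ picks a uniform point $y_j$ in the first half of $W_j$. It also picks a block $b$ of its group, with probability $m_b\bar s_b/c_{k(j)}$. All choices are independent. The *slot* of $j$ is $[16My_j,\,16My_j+p_j/\bar s_b)$, which is contained in $16M\cdot W_j$. Call $j$ *crowded* if $b=1$, or if the slots of at least $m_b/2$ other jobs on block $b$ contain the start of its slot.

Condition on $j$ choosing block $b$ of group $k$ and a point $y$ with $\rho_k(y)\le2M$. Another job $u$ of this group can cover $16My$ on block $b$ only if $y\in W_u$. It then does so with probability at most
$$\frac{m_b\bar s_b}{c_k}\cdot\frac2{|W_u|}\cdot\frac{p_u}{16M\bar s_b}=\frac{m_b\mu_u}{8M|W_u|}.$$
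The number of such jobs thus has mean and variance at most $m_b/4$. By Chebyshev's inequality, $j$ is crowded with probability at most $4/m_b\le2^{3-k}$. The expected load of all crowded jobs is therefore at most
$$8\mu^*+2\sum_k\int\rho_k\mathbf 1[\rho_k>2M]\le8\mu^*+4\sum_k\int(\rho_k-M)_+ .$$

Reserve block 1 and half of every other block for crowded jobs. Run a clock at unit rate, and start each job when the clock reaches its slot. An uncrowded job takes an unreserved machine of its block. A crowded job takes any reserved machine of its group. If none is free, we stop the clock until one is, while running jobs continue.

Every job has finished by the time the clock reaches the end of its slot. So the precedence constraints hold, and an uncrowded job always finds a free machine. While the clock is stopped for group $k$, machines of total speed at least $c_k/2$ work on crowded jobs of that group. The stops therefore last at most twice the load of the crowded jobs. ∎

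Our random functions all have the following form. Given a semimetric $D'$ on $J$, a set $Y\subseteq J$ of *centers* and *heights* $(a_z)_{z\in Y}$, their *envelope* is
$$H(u)=\max\Big\{0,\ \max_{z\in Y}\big(a_z-D'(u,z)\big)\Big\}.$$
It is 1-Lipschitz with respect to $D'$, whatever the heights are.

**Lemma 2.** *Let $\eta>0$, $N\ge\max\{3,|Y|\}$ and $\lambda=2(\ln N)/\eta$. Draw the heights independently, with density proportional to $e^{-\lambda a}$ on $[\eta,2\eta]$. Suppose that $D'(v,Y)\le\eta$, and call the $a_z$ with $D'(v,z)<2\eta$ the heights of $v$. Then $H(v)$ depends only on the heights of $v$, while $H(u)$ does not depend on them if $D'(u,v)\ge4\eta$. Moreover, $H(v)$ has a density $\pi$ with*
$$\pi(h)\le3\lambda\Pr[h\le H(v)\le h+1/\lambda]+3/\eta\le5\lambda .$$

*Proof.* The claims about dependence hold because all heights are at most $2\eta$. The term of the center nearest to $v$ is nonnegative, so $H(v)$ is the maximum of the independent variables $a_z-D'(v,z)$. If these have densities $\pi_z$ and distribution functions $\Pi_z$, then $\pi=\sum_z\pi_z\prod_{z'\ne z}\Pi_{z'}$.

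If $[h,h+1/\lambda]$ lies in the support of $\pi_z$, then throughout this interval the $z$-th term is at least $1/e$ times its value at $h$. Such terms contribute at most $e\lambda\Pr[h\le H(v)\le h+1/\lambda]$ to $\pi(h)$. Every other term is at most $e\lambda/(e^{\lambda\eta}-1)$, and these add up to at most $e\lambda N/(N^2-1)\le3/\eta$. The last inequality of the lemma holds as $\lambda\eta\ge2$. ∎

## 3 A semidefinite lower bound

To see what bounds based on loads and chain lengths miss, suppose that the jobs form layers and that each layer suits a different group. If every job of one layer precedes every job of the next, the groups must work in turn. If the layers are only loosely connected, the groups can form a pipeline. Loads and chain lengths may agree in the two cases. But in the first case the triangle inequality forces a whole layer to run in a short period, and a short period can hold only a little work. We express this with a variable $d(u,v)$ for the time between the completions of $u$ and $v$.

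**Definition 2.** Write $F_{ji}=f_{j1}+\dots+f_{ji}$. Let $T^*$ be the least $T$ for which there are $f,\tau,C$ and a semimetric $d$ of negative type on $J$ with
$$f_{ji}\ge0,\qquad F_{jm}=1,\qquad\sum_if_{ji}\,p_j/s_i\le\tau_j\le C_j\le T,\tag1$$
$$C_v-C_u\ge\max\{\tau_v,\,d(u,v)\}\quad\text{if }u\prec v,\tag2$$
$$d(u,v)\le C_u+C_v,\tag3$$
$$\sum_{v\in J}p_v\Big(F_{vi}-\frac{d(u,v)+\tau_v}{R}\Big)_+\le2RS_i.\tag4$$
The constraints range over all jobs and machines, and $R$ over all integer powers of 2.

**Theorem 2.** *Every schedule, even a preemptive one, has makespan at least $T^*$. A solution of (1)–(4) with $T\le2T^*$ can be found in polynomial time.*

*Proof.* Given a schedule, let $f_{ji}$ be the fraction of $j$ processed on machine $i$. Let $C_j$ be the completion time of $j$ and $C_j-\tau_j$ its starting time. Put $d(u,v)=|C_u-C_v|$, which is of negative type. Constraints (1)–(3) are immediate. The term of $v$ in (4) is positive only if $v$ runs entirely within $(C_u-R,C_u+R)$. It is then at most the work done on $v$ by machines $1,\dots,i$. This proves (4).

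Given (1), constraint (4) is automatic unless $\min_jp_j/s_1<R<\sum_jp_j/s_1$. So we have polynomially many convex constraints, and negative type is a semidefinite constraint. There is an explicit strictly feasible point: take $f$ uniform, set all $\tau_j$ and all distances equal to one large number, and space the $C_j$ at twice that number in a topological order. The ellipsoid method [12] therefore finds a feasible solution within a factor 2 of optimal. ∎

We now extract from a solution the structure that the algorithm uses. A *maximal chain decomposition* [6] of a set of jobs is obtained by repeatedly removing a chain of largest total size.

**Lemma 3.** *From a solution of (1)–(4) one can compute in polynomial time groups $k(j)$, lengths $\ell_j\ge p_j/\hat s_{k(j)}$, positions $x_j\ge\ell_j/2$, and at most $K^2m^2$ disjoint chains $P$ with weights $\omega(P)>0$, as follows. Call these chains threads and their jobs core jobs. Define a metric by*
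$$D(u,v)=\max\{d(u,v),\ |x_u-x_v|,\ (\ell_u+\ell_v)/2\}\qquad(u\ne v),$$
*and let $B(u,R)$ denote its closed balls. Then:*

*(a) If $u\prec v$, then $D(u,v)=x_v-x_u$. All positions and distances are $O(T)$.*

*(b) Each group has load $O(T)$, and the non-core jobs have total load $O(T)$.*

*(c) If $R\ge\ell_u/2$, the core jobs of any one group in $B(u,R)$ have load at most $\gamma R$, where $\gamma=3072$.*

*(d) Every job $v$ of a thread $P$ has $\mu_v\le\omega(P)\ell_v$. The total weight $\omega^*$ of the threads satisfies $1\le\omega^*=O(\log^3m)$.*

*Proof.* Let $i(j)$ be the first $i$ with $F_{ji}\ge1/2$, and provisionally put $k(j)=\kappa(i(j))$. More than half of $j$ is on machines no faster than $i(j)$, so $p_j/\hat s_{k(j)}\le2\tau_j$.

Fix $u$, $k$ and $R>0$. Apply (4) to the last machine $i$ with $\kappa(i)=k$ and to the power of 2 in $[8R,16R)$. Each job $v$ with $k(v)\le k$, $d(u,v)\le R$ and $\tau_v\le R$ contributes at least $p_v/4$. Hence
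$$\sum\{p_v:\ k(v)\le k,\ d(u,v)\le R,\ \tau_v\le R\}\le128RS_i\le\gamma Rc_k.\tag5$$
Taking $R=2T$ shows that each group has load at most $2\gamma T$, and that $\sum_jp_j\le2\gamma Tc_K$.

For each group take a maximal chain decomposition $P_1,P_2,\dots$ of its jobs. Give the jobs of $P_a$ *rank* $a$, and put
$$\ell_j=2\tau_j+\operatorname{rank}(j)\,\mu_j/K .$$
Let $Q$ be any chain. Its jobs of rank at least $a$ in one group form a chain, so their load is at most that of $P_a$. Summing over $a$ and over the groups gives $\sum_{j\in Q}\operatorname{rank}(j)\mu_j\le2\gamma KT$. Also $\sum_{j\in Q}\tau_j\le T$ by (1) and (2). Thus every chain has total $\ell$-length $O(T)$.

Let $x_j$ be $C_j-\ell_j/2$ plus the largest total $\ell$-length of a chain ending in $j$. For $u\prec v$ we get $x_v-x_u\ge d(u,v)+(\ell_u+\ell_v)/2$, and (a) follows.

The threads are the chains $P_a$ with $a\le Km^2$, with weights $\omega(P_a)=K/a$. This gives (d). Now move all non-core jobs to group $K$, keeping $\ell$ and $x$ unchanged. Such a job has $\ell_j\ge m^2p_j/c_k\ge p_j/\hat s_K$, where $k$ is its old group. The bound on $\sum_jp_j$ gives (b). In (c), each job $v$ of the ball has $\tau_v\le\ell_v/2\le R$, so (5) applies. ∎

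## 4 The approximation algorithm

From now on, distances and Lipschitz constants on $J$ refer to $D$. By Lemma 3(a), adding a $\Lambda$-Lipschitz function to $(\Lambda+1)x$ preserves the order of comparable jobs. We add three kinds of random shifts. *Coarse* shifts move distant clusters of jobs apart. *Gaussian* shifts spread out each cluster, and are responsible for the factor $\sqrt{\log m}$. *Fine* shifts remove the remaining irregularities at small scales.

Set
$$\beta=\lceil4\sqrt{\ln m}\rceil,\qquad q=\lceil10\log_2\beta\rceil,\qquad\theta=2^{-q^{11}},\qquad\varepsilon=1/2400 .$$
Then $K=O(\beta^2)$, $\omega^*=O(\beta^6)$ and $2^{-q}\le\beta^{-10}$. Every fixed power of $q$ is $o(\beta)$.

For a set $A$ of jobs, let $\omega[A]$ be the total weight of the threads that meet $A$. Let $L=O(q^{11})$ be the largest integer with $2^L\theta\le\omega^*$. For each *level* $i=0,\dots,L$ define
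$$\sigma_i(v)=\min\{R\ge0:\ \omega[B(v,R)]\ge2^i\theta\},\qquad r_i(v)=\max\{\ell_v/2,\ \sigma_0(v),\ \sigma_i(v)/108\}.$$
These functions are 1-Lipschitz, nondecreasing in $i$, and $O(T)$. With $\sigma_{L+1}=\infty$ we have
$$\omega[\{v:\ D(u,v)<\sigma_i(u)\}]<2^i\theta\qquad(0\le i\le L+1).\tag6$$

Let $r$ be an integer power of 2. Partition the core jobs $v$ with $r\le r_i(v)<2r$ according to the value of $\lfloor x_v/(\varepsilon r)\rfloor$. The parts are the *cells* of level $i$ and *scale* $r$. A job $u$ is *near* such a cell $U$ if $D(u,U)<r/4$. This forces $3r/4<r_i(u)<9r/4$, and puts $x_u$ within $r/4$ of a position in $U$. Hence there is an absolute constant $\Lambda$ such that every job is near at most $\Lambda/3$ cells of each level. Put $\operatorname{cut}_U(u)=(r/4-D(u,U))_+$.

**Coarse shifts.** Let $U$ be a cell of any level, with scale $r$. Suppose that $u,v\in U$ and that $B(u,\sigma_0(u))$ and $B(v,\sigma_0(v))$ meet a common thread, in jobs $z$ and $z'$. Then $D(z,z')=|x_z-x_{z'}|<(4+\varepsilon)r$, so $D(u,v)<9r$. Consequently, a maximal subset of $U$ with pairwise distances at least $9r$ has at most $\omega^*/\theta$ elements.

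Use such a subset as the centers in Lemma 2, with $D'=D$, $\eta=9r$ and $N=\omega^*/\theta$. Let $H$ be the envelope. The coarse shift of $U$ is
$$\min\{H/72,\ \operatorname{cut}_U\}/(L+1).$$
On $U$ it equals $H/(72(L+1))$.

**Gaussian shifts.** Call a core job $v$ *short* if $\ell_v<r_0(v)/\sqrt\beta$. In that case $r_0(v)=\sigma_0(v)$. Let $U$ be a cell of level 0 and scale $r$ whose set $U^\circ$ of short jobs is nonempty. These jobs have $\ell_v\le\varepsilon r$, so
$$D(u,v)\le\max\{d(u,v),\ \varepsilon r\}\qquad(u,v\in U^\circ).\tag7$$
Choose unit vectors $\phi(v)$, $v\in U^\circ$, with $\langle\phi(u),\phi(v)\rangle=e^{-d(u,v)/r}$. Take as centers one job of $U^\circ$ from each thread that meets $U^\circ$. Every job of $U^\circ$ is at distance less than $\varepsilon r$ from a center.

Draw a standard Gaussian vector $g_U$. The Gaussian shift $G_U$ is the envelope for $D$ with heights
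$$a_z=\varepsilon r\big(2+\operatorname{clip}(\langle g_U,\phi(z)\rangle/\beta)\big),$$
where clip truncates to $[-1,1]$.

Call $g_U$ *tame* if $|\langle g_U,\phi(z)\rangle|<\beta$ for all centers $z$. The tame vectors form a convex set, whose complement has probability at most $2K^2m^2e^{-\beta^2/2}\le1/m$. As a function of $g_U$, the value $G_U(u)$ is continuous and piecewise linear. Almost everywhere its gradient is
$$0\qquad\text{or}\qquad(\varepsilon r/\beta)\,\phi(z)\ \text{ for a center }z\text{ with }D(u,z)\le3\varepsilon r.\tag8$$
If $u\in U^\circ$ and $g_U$ is tame, the second alternative holds.

**Fine shifts.** For the same cell, draw $q$ further independent copies $G^1,\dots,G^q$ of $G_U$. Put $D_U(u,v)=\max_a|G^a(u)-G^a(v)|$, so that $D_U\le D$. Let $\eta_U=\varepsilon r/(50\beta)$. The copies take values in $[0,3\varepsilon r]$. So we can choose at most $N=(151\beta)^q$ centers such that every job of $U^\circ$ is within $D_U$-distance $\eta_U$ of one.

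Let $H$ be the envelope of Lemma 2 for $D_U$, $\eta_U$ and this $N$. Its parameter is $\lambda_U=O(q^2\beta/r)$. The fine shift of $U$ is $\min\{H,\operatorname{cut}_U\}$. On $U$ it equals $H$.

All the Gaussian vectors and exponential heights are drawn independently. Figure 1 gives the algorithm.

> 1. **solve** the relaxation (1)–(4).
> 2. **compute** the groups, lengths, positions and threads of Lemma 3, and then the cells.
> 3. **draw** the coarse, Gaussian and fine shifts.
> 4. **foreach** job $v$ **do**
>    (a) **set** $t(v)$ to $(\Lambda+1)x_v$ plus the sum of all shifts at $v$.
>    (b) **set** $W_v=[t(v)-\ell_v/2,\ t(v)+\ell_v/2)$.
> 5. **return** the schedule of Theorem 1, with $M$ a large constant times $\beta$.

**Fig. 1.** Algorithm Shift-Windows

For the analysis, let $\bar t(v)$ be obtained from $t(v)$ by omitting the fine shifts and replacing each Gaussian shift by its expectation. Thus $\bar t$ depends only on the coarse shifts.

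**Lemma 4.** *For every outcome, $t$ is $(2\Lambda+1)$-Lipschitz, and $t(v)-t(u)\ge D(u,v)$ whenever $u\prec v$. The same holds for $\bar t$. The windows form a timetable of length $O(T)$, in which any set $A$ of core jobs contributes at most $\omega[A]$ to the congestion at any time.*

*Proof.* Each shift is nonnegative and vanishes on jobs that are not near its cell. Gaussian and fine shifts are 1-Lipschitz, and coarse shifts are $1/(L+1)$-Lipschitz. On passing from $u$ to $v$, only the shifts of cells near $u$ can decrease. So the sum of all shifts is $\Lambda$-Lipschitz, and it is $O(T)$. The same applies to the modified shifts in $\bar t$. The claims about $t$, $\bar t$ and the timetable now follow from Lemma 3(a) and the definition of $D$. The last claim follows from Lemma 3(d), since the windows along a thread are disjoint. ∎

Until Theorem 3 we fix one group and bound its congestion. All sums over jobs range over the core jobs of this group. We will set aside some jobs of small total load; this happens only in the analysis.

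Let $A_0=108(4\Lambda+4)+6$, and define
$$\Gamma_i(v)=\sum\big\{\mu_u/r_i(u):\ r_i(u)\ge r_i(v),\ D(u,v)\le A_0r_i(u)\big\}.$$
Call $v$ *buried* if $\Gamma_i(v)>4\gamma A_0q$ for some level $i$.

**Lemma 5.** *The buried jobs of the group have load $O(T/\beta^2)$.*

*Proof.* Expand $\sum_{v_0}\mu_{v_0}\Gamma_i(v_0)^q$, and sort the $q$ jobs in each term by $r_i$. The result is at most
$$q!\sum\mu_{v_0}\prod_{a=1}^q\frac{\mu_{v_a}}{r_i(v_a)},$$
summed over sequences with $D(v_{a-1},v_a)\le2A_0r_i(v_a)$ for all $a$. Sum over $v_0,v_1,\dots$ in this order. By Lemma 3(c), the sum over $v_{a-1}$ is at most $2\gamma A_0r_i(v_a)$, which cancels the next denominator. The total is at most $q!\,(2\gamma A_0)^q\,O(T)$. By Markov's inequality, the jobs buried at level $i$ have load $O(2^{-q}T)$. Now sum over the $L+1$ levels. ∎

The coarse shifts control a blurred version of the congestion. Put
$$\bar\ell_v=\max\{\ell_v,\ r_0(v)/\sqrt\beta\},\qquad\bar X_v(y)=\frac{\mu_v}{\bar\ell_v}\,\mathbf 1\big[|\bar t(v)-y|\le\bar\ell_v\big].$$
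Let $A_1=21\cdot216\gamma$. Call a time $y$ *dense* if the sum of $\bar X_v(y)$ over the unburied jobs exceeds $A_1\sqrt\beta$.

**Lemma 6.** *The expected measure of the set of dense times is $O(T/\beta^8)$.*

*Proof.* Sums in this proof run over unburied jobs. Let $\mathcal N(u)$ be the set of jobs $v$ such that $u$ is near the level-0 cell of $v$ and $D(u,v)<36r_0(v)$. These jobs satisfy $\frac49r_0(u)<r_0(v)<\frac83r_0(u)$. Lemma 3(c), with radius $96r_0(u)$, gives
$$\sum_{v\in\mathcal N(u)}\bar X_v(y)\le\sqrt\beta\sum_{v\in\mathcal N(u)}\frac{\mu_v}{r_0(v)}\le216\gamma\sqrt\beta.\tag9$$

Fix $y$ and jobs $u_1,\dots,u_a$, where $1\le a\le20$. Write $\Pi=\prod_l\bar X_{u_l}(y)$ and $\mathcal N=\bigcup_l\mathcal N(u_l)$. We claim that
$$\mathbb E\Big[\Pi\sum_{v\notin\mathcal N}\bar X_v(y)\Big]\le q^{O(1)}\,\mathbb E\,\Pi.\tag{10}$$

For $v\notin\mathcal N$, let $u$ be a nearest job among the $u_l$, and let $\delta=D(u,v)$. Let $i$ be the largest level with $36r_i(v)\le\delta$, or $i=0$ if there is none. Consider the heights of $v$ in the coarse shift of its level-$i$ cell. They affect no $\bar t(u_l)$, because each $u_l$ is either at distance at least $36r_i(v)$ from $v$ or not near that cell.

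Condition on all other heights. By Lemma 2, $\bar t(v)$ then has density at most $q^{O(1)}/r_i(v)$, and it ranges over an interval of length at most $r_i(v)/4$. Recall that $\bar\ell_v\le2r_i(v)$. So either $\bar X_v(y)$ is zero throughout this range, or $|\bar t(v)-y|\le3r_i(v)$ throughout it. Therefore
$$\mathbb E[\Pi\bar X_v(y)]\le q^{O(1)}\,\mathbb E\Big[\Pi\,\frac{\mu_v}{r_i(v)}\,\mathbf 1\big[|\bar t(v)-y|\le3r_i(v)\big]\Big].\tag{11}$$

Now fix an outcome and consider the jobs $v$ whose indicator in (11) is 1. Divide them into at most $40(L+1)$ families according to $u$, to $i$, and to whether $\delta\le108r_i(v)$. We show that any two members $v,v'$ of a family satisfy $D(v,v')\le A_0R$, where $R=\max\{r_i(v),r_i(v')\}$. For a family with $\delta\le108r_i(v)$, this is the triangle inequality through $u$.

In the other case $\sigma_i(v)\le108r_i(v)<\delta$. If $i<L$, maximality of $i$ gives $r_{i+1}(v)>\delta/36>r_i(v)$. Hence $\sigma_{i+1}(v)=108r_{i+1}(v)>3\delta$, and $\sigma_{i+1}(u)>2\delta$. The last inequality also holds for $i=L$. Thus $B(v,\sigma_i(v))$ lies in the open ball of radius $\sigma_{i+1}(u)$ about $u$, and so does $B(v',\sigma_i(v'))$.

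Each of the two smaller balls meets threads of weight at least $2^i\theta$. By (6), they meet a common thread, say in jobs $z$ and $z'$. Lemma 4 gives
$$D(z,z')\le|\bar t(z)-\bar t(z')|\le2(2\Lambda+1)\cdot108R+6R .$$
So $D(v,v')\le D(z,z')+216R\le A_0R$, as required.

It follows that the sum of $\mu_v/r_i(v)$ over a family is at most $\Gamma_i$ of its member with least $r_i$. This is $O(q)$, since that member is not buried. Summing (11) over $v$ proves (10).

Finally, let $Z(y)$ be the sum of $\prod_{l=1}^{21}\bar X_{u_l}(y)$ over all sequences with $u_l\notin\mathcal N(u_1)\cup\dots\cup\mathcal N(u_{l-1})$ for each $l$. Twenty applications of (10), together with $\int\bar X_v=2\mu_v$, give $\mathbb E\int Z\le q^{O(1)}T$. At a dense time, (9) shows that the permitted choices of each $u_l$ have total $\bar X$-value at least $216\gamma\sqrt\beta$. Hence $Z(y)\ge\beta^{10}$ at such a time, and the lemma follows. ∎

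Call a core job $v$ *stray* if $|t(v)-\bar t(v)|>r_0(v)/(2\sqrt\beta)$. For a short job $u$, let $I(u)$ be the set of short jobs $v$ such that $u$ is near the level-0 cell $U$ of $v$ and $D_U(u,v)<4\eta_U$. If a short job $v$ is not in $I(u)$, its heights in the fine shift do not affect $t(u)$. Call $u$ *spoiled* if $\omega[I(u)]>2$.

**Lemma 7.** *Each core job is stray or spoiled with probability $O(1/\beta^2)$.*

*Proof.* The fine shifts at $v$ sum to $O(r_0(v)/\beta)$. By (8), the sum of the Gaussian shifts at $v$ is an $O(r_0(v)/\beta)$-Lipschitz function of $(g_U)_U$. By concentration, $v$ is stray with probability $e^{-\Omega(\beta)}$.

Let $u$ be short and near a level-0 cell $U$ of scale $r$, and let $v\in U^\circ$. If $D(u,v)<r/2$, then $\sigma_0(u)>\sigma_0(v)-r/2\ge r/2>D(u,v)$. By (6), all such jobs, over all cells, meet threads of total weight less than 1.

Suppose instead that $D(u,v)\ge r/2$. A center $z$ within $3\varepsilon r$ of $u$ then has $d(z,v)\ge(1/2-3\varepsilon)r$, by (7). So by (8), on the tame set the derivative of $G_U(v)-G_U(u)$ in direction $\phi(v)$ is at least
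$$\frac{\varepsilon r}\beta\big(e^{-3\varepsilon}-e^{-1/2+3\varepsilon}\big)\ge\frac{\varepsilon r}{4\beta}.$$
Each line in this direction meets the tame set in an interval. Within that interval, $|G_U(v)-G_U(u)|<5\eta_U$ holds on a set of length at most $10\eta_U\cdot4\beta/(\varepsilon r)=0.8$. This event thus has probability at most $0.8/\sqrt{2\pi}+1/m<1/2$. Hence $\Pr[D_U(u,v)<5\eta_U]\le2^{-q}$.

Among the jobs of one thread that lie in $U^\circ$ at distance at least $r/2$ from $u$, we can select $O(\beta)$ so that each of the others is within $\eta_U$ of a selected one. So one of these jobs belongs to $I(u)$ with probability $O(\beta2^{-q})$. Sum over the threads and over the $O(1)$ cells near $u$. The expected weight of the threads concerned is $O(\omega^*\beta2^{-q})=O(\beta^{-3})$, and Markov's inequality finishes the proof. ∎

For the next two lemmas, fix the coarse shifts, the semimetrics $D_U$, and a time $y$ that is not dense. Let $V$ be the set of short jobs $v$ of the group that are neither buried nor spoiled and satisfy $|\bar t(v)-y|\le\bar\ell_v$. This set is now fixed. With $\nu_v=\mu_v/r_0(v)$, the choice of $y$ gives
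$$\sum_{v\in V}\nu_v\le A_1.\tag{12}$$
For $v\in V$ with level-0 cell $U$, define
$$\psi_v(a)=\frac1{\ell_v}\int_{y-\ell_v/2}^{y+\ell_v/2}\frac{\lambda_U}4\big(2-\lambda_U|a-h|\big)_+\,dh .$$
This is a probability density. It is bounded by $\lambda_U$ and is $\lambda_U^2$-Lipschitz. The essential feature of the next bound is that no factor depending on $q$ appears.

**Lemma 8.** $\big\|\sum_{v\in V}\mu_v\psi_v(t(v))\big\|_q=O(\beta)$.

*Proof.* Fix the fine shifts as well. Place the vectors $\phi(v)$ of different cells in orthogonal subspaces, so that $g=(g_U)_U$ is a single standard Gaussian vector. Put $\chi_v(g)=(r_0(v)/\beta)\,\psi_v(t(v))$. We must show that $\|\sum_v\nu_v\chi_v\|_q=O(1)$. We have $0\le\chi_v=O(q^2)$. Since $t(v)$ is $O(r_0(v)/\beta)$-Lipschitz in $g$, the function $\chi_v$ is $O(q^4)$-Lipschitz.

The matrix $\sum_{v\in V}\nu_v\phi(v)\phi(v)^{\mathsf T}$ has trace at most $A_1$. Let $E$ be the span of its eigenvectors with eigenvalue above $q^{-10}$, so that $\dim E\le A_1q^{10}$. Let $\xi_v$ be the component of $\phi(v)$ orthogonal to $E$. The matrix is block diagonal, so $\xi_v$ lies in the subspace of the cell of $v$. By the Cauchy–Schwarz inequality, every vector $w$ satisfies
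$$\sum_{v\in V}\nu_v|\langle w,\xi_v\rangle|\le\sqrt{A_1}\,q^{-5}|w|.\tag{13}$$

Consider first the jobs with $|\xi_v|<1/10$. Cover the unit ball of $E$ by $21^{\dim E}$ balls of radius $1/10$. Classify these jobs by a ball that contains the projection of $\phi(v)$ onto $E$. Two jobs $u,v$ of one class have $|\phi(u)-\phi(v)|\le0.4$. They therefore lie in the same cell, of scale $r$ say, and $d(u,v)<r$. By (7), $D(u,v)<r\le\sigma_0(u)$. By (6), a class meets threads of weight less than $\theta$.

The short jobs of one thread in this cell have total $\ell$-length at most $2\varepsilon r$. Lemma 3(d) then shows that the $\nu_v$ of a class sum to at most $\theta$. All the classes together contribute at most $21^{A_1q^{10}}\theta\cdot O(q^2)=O(1)$ to $\sum_v\nu_v\chi_v$.

Let $V'$ consist of the remaining jobs, and put $S=\sum_{v\in V'}\nu_v\chi_v$. Let $v\in V'$ have cell $U$ and scale $r$. A center $z$ of $G_U$ with $D(v,z)\le3\varepsilon r$ has $|\phi(z)-\phi(v)|\le\sqrt{6\varepsilon}=1/20$. Thus
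$$\langle\phi(z),\xi_v\rangle\ge|\xi_v|^2-|\xi_v|/20\ge1/200 .$$
By (8), $\partial_{\xi_v}t(v)$ is nonnegative almost everywhere, and it is at least $\varepsilon r/(200\beta)$ when $g_U$ is tame. Let $\Psi_v(g)=\int_{-\infty}^{t(v)}\psi_v$, which lies in $[0,1]$. Then almost everywhere
$$\chi_v\le(400/\varepsilon)\,\partial_{\xi_v}\Psi_v+O(q^2)\,\mathbf 1[g_U\text{ is not tame}].$$

Multiply by $\nu_vS^{q-1}$, sum over $V'$, and take expectations. The last terms contribute at most $(O(q^2))^q/m\le1$. For the others, integration by parts gives
$$\mathbb E[S^{q-1}\partial_{\xi_v}\Psi_v]=\mathbb E[S^{q-1}\Psi_v\langle g,\xi_v\rangle]-(q-1)\,\mathbb E[S^{q-2}\Psi_v\langle\nabla S,\xi_v\rangle].$$
Since $|\nabla S|=O(q^4)$, inequality (13) gives $(q-1)\sum_v\nu_v|\langle\nabla S,\xi_v\rangle|=O(1)$. The function $\sum_v\nu_v|\langle g,\xi_v\rangle|$ has mean at most $A_1$, and by (13) it is $O(q^{-5})$-Lipschitz. By concentration its $q$-norm is $O(1)$. Hölder's inequality now yields
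$$\|S\|_q^q\le O(1)\,\|S\|_q^{q-1}+O(1)\,\|S\|_q^{q-2}+1 ,$$
and hence $\|S\|_q=O(1)$. ∎

The fine shifts transfer this bound to the true congestion.

**Lemma 9.** *Let $X_v=(\mu_v/\ell_v)\mathbf 1[y\in W_v]$ and $X=\sum_{v\in V}X_v$. Then $\|X\|_q\le A_2\beta$ for an absolute constant $A_2$.*

*Proof.* Fix $u_1,\dots,u_{q-1}\in V$, not necessarily distinct, and let $\Pi=\prod_lX_{u_l}$. No $u_l$ is spoiled. So by Lemma 4, the jobs in $\bigcup_lI(u_l)$ contribute at most $2q$ to $X$.

Let $v$ be any other job of $V$, with level-0 cell $U$. Condition on everything except the heights of $v$ in the fine shift. Then $\Pi$ is constant, and $t(v)$ is a constant plus $H(v)$. Average the density bound of Lemma 2 over $[y-\ell_v/2,\,y+\ell_v/2]$. Since $(2-\lambda_U|a-h|)_+\ge1$ for $h\le a\le h+1/\lambda_U$, we obtain
$$\mathbb E[\Pi X_v]\le\mathbb E\big[\Pi\,\big(12\mu_v\psi_v(t(v))+3\mu_v/\eta_U\big)\big].$$
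By (12), the terms $3\mu_v/\eta_U$ sum to $O(\beta)$. Summing over $v$ and then over $u_1,\dots,u_{q-1}$ gives
$$\mathbb EX^q\le\mathbb E\Big[X^{q-1}\Big(12\sum_{v\in V}\mu_v\psi_v(t(v))+O(\beta)+2q\Big)\Big].$$
The lemma follows from Hölder's inequality and Lemma 8. ∎

**Theorem 3.** *From any solution of (1)–(4), a non-preemptive schedule of makespan $O(\sqrt{\log m})\cdot T$ can be found in expected polynomial time.*

*Proof.* If $m$ is bounded by a constant, run all jobs on the fastest machine. By (5) this takes time $O(mT)=O(T)$.

Otherwise take $M=\lceil A_1+2A_2\rceil\beta$. Setting a job aside lowers $\int(\rho_k-M)_+$ by at most its load. The non-core jobs cost $O(T)$ in total. By Lemmas 5 and 7, the buried, stray and spoiled jobs cost $O(T/\beta^2)$ per group in expectation.

The remaining jobs of a group never have congestion above $\omega^*$. By Lemma 6, dense times therefore cost $O(\omega^*T/\beta^8)=O(T/\beta^2)$ in expectation.

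Let $y$ be a time that is not dense. A remaining job $v$ with $y\in W_v$ is not stray, so $|\bar t(v)-y|\le\bar\ell_v$. If $v$ is not short, it contributes exactly $\bar X_v(y)$ to the congestion. These contributions total at most $A_1\sqrt\beta$. If $v$ is short, it belongs to $V$. By Lemma 9 and Markov's inequality, the remaining congestion exceeds $M$ with probability at most $2^{-q}$. Times that are not dense thus cost $O(\omega^*2^{-q}T)=O(T/\beta^2)$ in expectation.

There are $O(\beta^2)$ groups, so $\mathbb E\sum_k\int(\rho_k-M)_+=O(T)$. Theorem 1 gives expected makespan $O(\beta T)$. We repeat the random steps until the makespan is at most twice this bound, which takes at most two trials in expectation.

There are at most $(L+1)n$ cells, and each step takes polynomial time. Polynomially many bits of precision suffice for the random variables. Indeed, rounding the heights within their ranges preserves Lemma 4, and the estimate $1/2$ in Lemma 7 has room to spare. Moving every window $W_j$ by at most $\ell_j/K$ changes the sum of the integrals by $O(T)$. ∎

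Theorems 2 and 3 together give our main result.

**Corollary 1.** *There is a randomized algorithm for $Q|prec|C_{\max}$ that runs in expected polynomial time and always returns a schedule of makespan $O(\sqrt{\log m})\cdot C^*_{\max}$.*

By Theorem 2, the same guarantee holds against the best preemptive schedule. We next show that the factor in Theorem 3 cannot be improved. The construction combines layers of jobs and machines, as in [3, 7], with the geometry of the hypercube.

**Theorem 4.** *There are instances with arbitrarily large $m$ on which $C^*_{\max}=\Omega(\sqrt{\log m})\cdot T^*$.*

*Proof.* Let $a\ge4$ be an integer, $h=4a^2$ and $b=16a^2$. For $k=1,\dots,a$, *class* $k$ has $2^hb^{2k}$ machines of speed $b^{-k}$. Thus $\log m=\Theta(a^2)$. *Layer* $k$ has $ab^{2k}$ jobs of size $b^{-k}$ for each label in $\{0,1\}^h$. A job of layer $k$ precedes a job of layer $k+1$ if their labels have Hamming distance at most $4a$. We take the transitive closure.

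For the relaxation, assign layer $k$ entirely to the last machine of class $k$, with $\tau_j=1$ and $C_j=a+k$. Let $d$ be the Hamming distance of the labels divided by $4a$. This is of negative type, and (1)–(3) hold with $T=2a$.

In (4), the jobs with $F_{vi}\ne0$ form whole layers, of total size at most $aS_i$. This settles the case $R\ge a/2$. For $R\le1$ the left side is zero. For $1<R<a/2$, recall that the binomial coefficients increase up to $h/2$. The fraction of labels at distance less than $4aR$ from a given one is therefore at most $4aR/h=R/a$. So (4) holds, and $T^*\le2a$.

Now take a schedule of makespan at most $a^2$. No job of layer $k$ runs on a class slower than $k$, where it would take time at least $b$. The faster classes have total speed at most $2/b$ times that of class $k$, so they run at most an eighth of the layer.

Sort the jobs of layer $k$ by starting time. Let $\alpha_k$ and $\alpha'_k$ be the starting times of the jobs one quarter and three quarters of the way along. At least three eighths of the layer start on class $k$ during $[\alpha_k,\alpha_k']$. Hence $\alpha'_k-\alpha_k\ge3a/8-1$.

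The jobs of layer $k$ that start no earlier than $\alpha'_k$ carry at least a quarter of the labels. So do the jobs of layer $k+1$ that start no later than $\alpha_{k+1}$. Consider the distance from a random label to the first set. By the bounded differences inequality [4], it deviates from its mean by $\sqrt h$ or more in a given direction with probability at most $e^{-2}<1/4$. The two sets are therefore within distance $2\sqrt h=4a$. This gives a precedence constraint that forces $\alpha_{k+1}>\alpha'_k$. The makespan is thus at least $a(3a/8-1)$, and $C^*_{\max}=\Omega(a^2)$. ∎

### 4.1 Release Dates and Weighted Completion Time

Suppose now that job $j$ has a weight $w_j\ge0$ and may not start before a release date $r_j$. The doubling technique of Hall et al. [14], used for related machines in [7], applies to our relaxation.

**Theorem 5.** *The problems $Q|prec,r_j|C_{\max}$ and $Q|prec,r_j|\sum w_jC_j$ have randomized $O(\sqrt{\log m})$ approximation algorithms that run in expected polynomial time.*

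*Proof.* Add the valid constraints $C_j\ge r_j+\tau_j$ to (1)–(4). Minimize $T$ or $\sum_jw_jC_j$ to within a factor 2, as in Theorem 2. For each integer $a$, let $J_a=\{j:2^{a-1}<C_j\le2^a\}$. The restriction of the solution to $J_a$ satisfies (1)–(4) with $T=2^a$.

Let $\alpha=O(\sqrt{\log m})$ be the factor in Theorem 3, with $\alpha\ge1$. We can then schedule each nonempty $J_a$ within $[\alpha2^a,\alpha2^{a+1}]$. Release dates are respected because $r_j\le2^a$ for $j\in J_a$. Precedence constraints between different sets are respected by (2). Every job $j$ finishes by time $4\alpha C_j$, which proves both claims. ∎

## 5 Conclusions

We have lowered the approximation ratio for $Q|prec|C_{\max}$ to $O(\sqrt{\log m})$, and shown that this is the exact order of the gap of our semidefinite lower bound. A better ratio will need a stronger bound. We do not know whether $O(\sqrt{\log m})$ can be reached deterministically, or by a combinatorial algorithm as fast as that of Chekuri and Bender.

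## References

1. S. Arora, J.R. Lee, and A. Naor. Euclidean distortion and the sparsest cut. *Journal of the AMS*, 21:1–21, 2008.
2. S. Arora, S. Rao, and U. Vazirani. Expander flows, geometric embeddings and graph partitioning. *Journal of the ACM*, 56(2), 2009.
3. A. Bazzi and A. Norouzi-Fard. Towards tight lower bounds for scheduling problems. *Proceedings of ESA*, 2015. arXiv:1507.01906.
4. S. Boucheron, G. Lugosi, and P. Massart. **Concentration Inequalities**, Oxford University Press (2013).
5. A. Chang, A. Naor, and K. Ren. Random zero sets with local growth guarantees. arXiv:2410.21931, 2024.
6. C. Chekuri and M. Bender. An efficient approximation algorithm for minimizing makespan on uniformly related machines. *Proceedings of IPCO*, 1998; *Journal of Algorithms*, 41(2):212–224, 2001.
7. F. Chudak and D. Shmoys. Approximation algorithms for precedence-constrained scheduling problems on parallel machines that run at different speeds. *Journal of Algorithms*, 30(2):323–343, 1999.
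8. S. Davies, J. Kulkarni, T. Rothvoss, J. Tarnawski, and Y. Zhang. Scheduling with communication delays via LP hierarchies and clustering. *Proceedings of FOCS*, 822–833, 2020.
9. G. Even, J. Naor, S. Rao, and B. Schieber. Divide-and-conquer approximation algorithms via spreading metrics. *Journal of the ACM*, 47(4):585–616, 2000.
10. U. Feige. Approximating the bandwidth via volume respecting embeddings. *Journal of Computer and System Sciences*, 60(3):510–539, 2000.
11. R.L. Graham. Bounds for certain multiprocessing anomalies. *Bell System Technical Journal*, 45:1563–1581, 1966.
12. M. Grötschel, L. Lovász, and A. Schrijver. **Geometric Algorithms and Combinatorial Optimization**, Springer (1988).
13. V. Guruswami, X. Ren, and S. Tang. Inapproximability of unique-machine precedence scheduling for unit-length jobs. arXiv:2607.26590, 2026.
14. L. Hall, A. Schulz, D. Shmoys, and J. Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. *Mathematics of Operations Research*, 22(3):513–544, 1997.
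15. J. Jaffe. Efficient scheduling of tasks without full use of processor resources. *Theoretical Computer Science*, 12:1–17, 1980.
16. R. Krauthgamer, J.R. Lee, M. Mendel, and A. Naor. Measured descent: a new embedding method for finite metrics. *Geometric and Functional Analysis*, 15(4):839–858, 2005.
17. F.T. Leighton, B. Maggs, and S. Rao. Packet routing and job-shop scheduling in O(congestion + dilation) steps. *Combinatorica*, 14(2):167–186, 1994.
18. S. Li. Scheduling to minimize total weighted completion time via time-indexed linear programming relaxations. *Proceedings of FOCS*, 2017. arXiv:1707.08039.
19. G. Miller, R. Peng, and S.C. Xu. Parallel graph decompositions using random shifts. *Proceedings of SPAA*, 2013.
20. T. Rothvoss. Lecture notes on the ARV algorithm for sparsest cut. arXiv:1607.00854, 2016.
21. I.J. Schoenberg. Metric spaces and positive definite functions. *Transactions of the AMS*, 44:522–536, 1938.
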